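\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Combining response-biased studies for nonparametric identifiability and minimax recovery of the population}
\author{Claude}
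\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
Is a population recoverable from two studies, when each has selected its subjects on its own outcome by a rule that nobody recorded? Tang, Lin, Dai and Chen (2021) found that it is for case-control studies obeying linear logistic models. We show that neither binary outcomes nor a parametric model is needed. Our outcomes may be continuous and multivariate, the selection rules are arbitrary functions bounded away from zero and infinity, and the log odds ratio functions are only assumed smooth. No unbiased data are used. We give a necessary and sufficient condition for identifiability, derive the information bound, and determine the minimax rates. Under a separation condition on the outcomes, population means can be estimated at the minimax rate for testing independence between outcome and covariates, and, up to a squared logarithm, no faster. The covariate density can be estimated at the same rate as from a simple random sample if and only if the ratio of dimension to smoothness is no larger for the outcome than for the covariates. One set of weights, obtained from a single linear system, attains these rates. For continuous outcomes no estimator of a covariate mean is root-$n$ consistent throughout the model, although the information bound is uniformly finite.

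\section{Introduction}

A study is response-biased when the chance of enrolling a subject depends on the subject's outcome. Let $X$ be a $d$-dimensional covariate with population density $f$, and let $Y$ be an outcome with conditional density $p(y|x)$. The study draws from the density
\begin{equation}\label{one}
f(x)\,p(y|x)\,w(y),
\end{equation}
where $w$ is the selection function. Case-control sampling is the binary example. Others are studies that oversample extreme values of a trait, and surveys in which only respondents are seen and the decision to respond depends on the answer. When $w$ is unknown, the data reveal the law of $X$ given $Y$. Odds ratios can therefore be estimated (Prentice and Pyke, 1979), but in general $f$, the law of $Y$ and absolute risks cannot.

There are three established remedies. The first is to know $w$ (Vardi, 1985; Gill, Vardi and Wellner, 1988) or to give it a parametric form (Gilbert, Lele and Vardi, 1999). The second is to specify a regression model and estimate its coefficients; see Chen (2001) and Chen {\it et al.} (2017). The third is to bring in unbiased information about $X$. This is done for case-control data by Wang {\it et al.} (2023), Quan {\it et al.} (2024), Shi, Liu, Zheng and Yu (2024) and Shi, Zheng and Yu (2024), and for general outcomes by d'Haultf{\oe}uille (2010) and Li, Miao and Tchetgen Tchetgen (2023).

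Tang {\it et al.} (2021) found a fourth remedy: add another biased study of the same population, conducted for a different purpose. For linear logistic models they showed that the intercepts and $f$ then become identifiable, and that the pooled maximum likelihood estimator is efficient. Their work leaves open whether this is a property of the logistic model or of the sampling design. It also leaves open how much is lost, relative to a random sample, when no model is available.

In this paper we answer both questions. The property belongs to the design. The density $f$ is identifiable exactly when no nonconstant function of $X$ is a regression function of every outcome. A quantitative form of this condition, which we call separation, is equivalent to a finite information bound for all covariate means. It holds, for instance, whenever the outcomes depend on $X$ through index spaces that have no direction in common. These spaces need not be known.

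Our main result gives the cost of the unknown selection. Suppose each study has $n$ subjects, the outcomes have dimension $q$ (with $q=0$ for binary outcomes), and the log odds ratio functions have smoothness $s$ in $x$ and $t$ in $y$. Put
\begin{equation}\label{rates}
\eps_n=n^{-2/(4+d/s+q/t)},\qquad r_n=\max\{n^{-s/(2s+d)},\,\eps_n\}.
\end{equation}
Under separation, the minimax rate is $\eps_n$ for a population mean and $r_n$ for an $s$-smooth density $f$. The rate $\eps_n$ is that of testing independence of $X$ and $Y$ from a random sample (Berrett, Kontoyiannis and Samworth, 2021; Albert {\it et al.}, 2022). The rate $r_n$ equals the random-sample rate $n^{-s/(2s+d)}$ if and only if $q/t\le d/s$. Our upper and lower bounds agree up to constants for the density when $q/t\le d/s$, and for the mean when $q=0$. In the other cases they differ by a factor $\log^2 n$.

Our estimating equations form a linear inverse problem, as in nonparametric instrumental variable regression; see Severini and Tripathi (2012), Bennett {\it et al.} (2023) and Graham and Rotnitzky (2026) on functionals of such problems. The guarantees of Bennett {\it et al.} require a source condition and solutions in classes of limited complexity. Neither is available when $w$ is arbitrary. Our estimator is a ridge version of the split-sample estimator of Angrist and Krueger (1995). We analyse it as a ratio of random determinants, drawing on the unbiasedness of determinants under Poisson sampling (Derezi\'nski, Liang and Mahoney, 2020) and on the second-moment method of Bordenave, Chafa\"i and Garc\'ia-Zelada (2022). For the lower bound we construct populations to which the information-percolation inequality of Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020) applies.

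\section{Theory and Methods}

There are $K\ge2$ studies of one population, with $K$ fixed. The covariate takes values in $\cX=[0,1]^d$ and has law $F$ with density $f$. The outcomes $Y_1,\dots,Y_K$ take values in $\cY=[0,1]^q$. When $q=0$ we take $\cY=\{0,1\}$ and let $dy$ be the uniform probability measure. Write
\begin{equation}\label{model}
p_k(y|x)=\frac{\exp\{\alpha_k(y)+\beta_k(x,y)\}}{\int\exp\{\alpha_k(y')+\beta_k(x,y')\}\,dy'},\qquad k=1,\dots,K.
\end{equation}
This is the odds ratio representation of a conditional density (Chen, 2007). Logistic regression is the case in which $y$ is binary and $\beta_k(x,y)=y\,\theta_k^\top x$.

Study $k$ consists of $n$ independent draws from the law $Q_k$ with density $f(x)p_k(y|x)w_k(y)$, and the studies are independent. Each study records only its own outcome. The functions $f,\alpha_k,\beta_k,w_k$ are all unknown. We assume that $\log f$, $\alpha_k$ and $\log w_k$ are bounded and measurable, and that $\beta_k$ is H\"older continuous; see (C1) and (C2) in section 2.4. Selection adds $\log w_k$ to the intercept function $\alpha_k$, which is why we treat the two alike.

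For functions of $(X,Y_k)$, the symbol $E$ denotes expectation in the population, and $Q_k(h)=\int h\,dQ_k$. The norm $\|\cdot\|$ is that of $L^2(dx)$ or $L^2(dy)$, with $\|b\|^2=\sum_k\|b_k\|^2$ for a $K$-tuple.

\subsection{Identifiability}

Let $R_k=\{E[e(Y_k)|X]: e\text{ bounded}\}$ be the space of regression functions of the $k$-th outcome. Let $H_k$ be its closure in $L^2(F)$, and let $\Pi_k$ be the orthogonal projection onto $H_k$. Define the {\it separation} of the outcomes as
\begin{equation}\label{gap}
\gamma=\inf\Big\{\sum_{k=1}^K E\{g(X)-\Pi_kg(X)\}^2:\ \Var g(X)=1\Big\}.
\end{equation}
We say that $X$ is {\it complete} for $Y_k$ if $e=0$ is the only square-integrable solution of $E\{e(Y_k)|X\}=0$.

\begin{proposition}\label{p1}\
\begin{itemize}
\item[(a)] The density $f$ is identifiable if and only if $R_1\cap\dots\cap R_K$ contains only constants. This holds when $\gamma>0$. If $f$ is identifiable and $X$ is complete for $Y_k$, then $p_k$ and $w_k$ are identifiable.
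\item[(b)] For binary outcomes, $f$ is identifiable if and only if $\gamma>0$.
\item[(c)] Suppose $p_k(y|x)$ depends on $x$ only through $P_kx$, where $P_k$ is the orthogonal projection onto a subspace $V_k$ of $\R^d$. Then
$\gamma\ge c\,\lambda_{\min}\{\sum_k(I-P_k)\}$, where $c>0$ depends only on $d$ and $\sup|\log f|$. In particular $\gamma>0$ if $V_1\cap\dots\cap V_K=\{0\}$.
\end{itemize}
\end{proposition}

Part (a) has a simple explanation. Selection on $Y_k$ can only multiply $f$ by a member of $R_k$, so a distortion escapes notice only if every study could have produced it. With one study, $f$ is identifiable only when the outcome is independent of $X$. Part (b) shows that separation is no extra assumption in the case-control setting. Part (c) covers single-index models whose slopes are not all parallel. It also covers arbitrary regressions in which no covariate affects every outcome, and the covariates may be dependent.

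\subsection{The Score Functions and the Information Bound}

We consider parameters
$$\tau(\psi)=\sum_{k=1}^KE\psi_k(X,Y_k),\qquad \|\psi\|_*^2=\sum_{k=1}^K\sup_y\int\psi_k(x,y)^2dx<\infty ,$$
with $\psi$ known. They include prevalences, outcome means and covariances. For a covariate mean we identify $g\in L^2(\cX)$ with $\psi=(g,0,\dots,0)$, so that $\tau(g)=Eg(X)$.

Let $\cB$ be the space of $b\in L^2(\cX)^K$ such that $b_1+\dots+b_K$ is a constant, denoted by $c(b)$. Define
$$\res_k(\psi,b)(y)=E\{\psi_k(X,Y_k)-b_k(X)\,|\,Y_k=y\}.$$
Selection does not alter these residuals, and
\begin{equation}\label{ident}
\tau(\psi)=c(b)+\sum_kE\res_k(\psi,b)(Y_k).
\end{equation}
We call $b\in\cB$ a {\it bridge} for $\psi$ if all the residuals vanish. In that case $\tau(\psi)=c(b)$.

\begin{proposition}\label{p2}\
\begin{itemize}
\item[(a)] The parameter $\tau(\psi)$ is pathwise differentiable if and only if $\psi$ has a bridge. The information bound for the variance of $\sqrt n(\hat\tau-\tau)$ is then the minimum over bridges of
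$$\sum_kE\big[\{\psi_k(X,Y_k)-b_k(X)\}^2/w_k(Y_k)\big].$$
\item[(b)] If $\gamma>0$, then every tuple $(g_1,\dots,g_K)\in L^2(\cX)^K$ has a bridge $b$ with
$$\sum_kE\{g_k(X)-b_k(X)\}^2\le\gamma^{-1}\Var\Big\{\sum_kg_k(X)\Big\}.$$
Conversely, if every covariate mean has a bridge, then $\gamma>0$.
\end{itemize}
\end{proposition}

\begin{remark}\rm
By part (b), under separation $\psi$ has a bridge as soon as each equation $E(\psi_k|Y_k)=E\{g_k(X)|Y_k\}$ has a square-integrable solution $g_k$. This is a range condition of the kind in Severini and Tripathi (2012), and the proof of part (a) shows that it is needed even when $f$ is known. Combining separated studies thus gives a finite information bound to the same parameters as a census of the covariates would. Part (b) is an instance of the theory of sum spaces in Bickel {\it et al.} (1993, Appendix A.4).
\end{remark}

\subsection{A Weighting Algorithm}

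The ideal weights $v_k=1/w_k$ give all studies the same covariate law. Equivalently,
\begin{equation}\label{moment}
\sum_kQ_k\{b_k(X)v_k(Y)\}=c(b)\qquad\text{for all }b\in\cB.
\end{equation}
We solve a regularized sample version of (\ref{moment}).

Let $\cS$ be the space of piecewise polynomials of degree less than $s$ on the regular grid of $\cX$ with $\lceil\eps_n^{-1/s}\rceil$ intervals per side. Define $\cT$ on $\cY$ in the same way, with $t$ in place of $s$. If $q=0$, let $\cT$ contain all functions on $\cY$. The dimensions $D=\dim\cS$ and $J=\dim\cT$ satisfy
\begin{equation}\label{DJ}
D\asymp\eps_n^{-d/s},\qquad J\asymp\eps_n^{-q/t},\qquad \sqrt{DJ}\asymp n\eps_n^2 .
\end{equation}
Give $\cV_n=\cT^K$ and $\cB_n=\cB\cap\cS^K$ their $L^2$ inner products. The tuple $\one=(1,\dots,1)\in\cB_n$ satisfies $\langle b,\one\rangle=c(b)$. Fix $\delta>0$.

\begin{itemize}
\item[] {\it Step 1.} Draw independent Poisson variables $N_k,N_k'$ with mean $n/4$. Let $\hat Q_k$ put mass $4/n$ on each of the first $N_k$ subjects of study $k$, and let $\hat Q_k'$ do so on the next $N_k'$.
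\item[] {\it Step 2.} Define $\hat A,\hat A':\cV_n\to\cB_n$ by
$$\langle b,\hat Av\rangle=\sum_k\hat Q_k(b_kv_k),\qquad\langle b,\hat A'v\rangle=\sum_k\hat Q_k'(b_kv_k).$$
\item[] {\it Step 3.} Compute
\begin{equation}\label{est}
\hat v=(\hat A'^\top\hat A+\delta^2I)^{-1}\hat A'^\top\one,\qquad\hat\tau(\psi)=\sum_k\hat Q_k(\hat v_k\psi_k).
\end{equation}
\end{itemize}
Set $\hat\tau=0$ if some $N_k+N_k'>n$ or the matrix is singular. The weights $\hat v$ do not depend on $\psi$, and they may be negative.

To estimate $f$, let $\varphi_1,\dots,\varphi_{D_0}$ be an orthonormal basis of the space defined like $\cS$ with $r_n$ in place of $\eps_n$. Put $\hat f=\sum_j\hat\tau(\varphi_j)\varphi_j$.

\subsection{Asymptotic properties}

Fix $s,t,L,\gamma_0>0$. The $s$-H\"older norm bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of those of highest order. We use four conditions.

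\begin{itemize}
\item[(C1)] $|\log f|$, $|\alpha_k|$ and $|\log w_k|$ are at most $L$.
\item[(C2)] For each $y$, $\beta_k(\cdot,y)$ has $s$-H\"older norm at most $L$. If $q\ge1$, then for each $x$, $\beta_k(x,\cdot)$ has $t$-H\"older norm at most $L$.
\item[(C3)] $\gamma\ge\gamma_0$.
\item[(C4)] $\log f$ has $s$-H\"older norm at most $L$.
\end{itemize}

None of these conditions asks for continuity of $w_k$ or $\alpha_k$, or even for their identifiability. Among the upper bounds, only the one for $\hat f$ uses (C4). Constants $c,C$ depend only on $K,d,q,s,t,L$, and on $\gamma_0$ where (C3) is assumed. Define
$$\omega_\psi(\delta)=\delta\|\psi\|_*+\inf_{b\in\cB}\{\|\res(\psi,b)\|+\delta\|b\|\}.$$

\begin{theorem}\label{t1}{(Error of the weighted estimator)}
Assume (C1) and (C2). For all $n$, $\psi$ and $\delta\ge\eps_n$,
$$\Pr\{|\hat\tau(\psi)-\tau(\psi)|>C\omega_\psi(\delta)\}\le C\eps_n^2/\delta^2+Ke^{-n/6}.$$
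If $\psi$ has a bridge $b$, then $\omega_\psi(\delta)\le\delta(\|\psi\|_*+\|b\|)$.
\end{theorem}

\begin{theorem}\label{t2}{(Recovery of the population)}
Assume (C1)--(C3), and take $\delta=\Lambda\eps_n$ with $\Lambda\ge1$. Each of (a) and (b) holds with probability at least $1-C\Lambda^{-2}-Ke^{-n/6}$.
\begin{itemize}
\item[(a)] For any given $g\in L^2(\cX)$, $|\hat\tau(g)-Eg(X)|\le C\Lambda\eps_n\|g\|$.
\item[(b)] If (C4) holds, then $\|\hat f-f\|\le C\Lambda r_n$.
\end{itemize}
Moreover, if $X$ is complete for every $Y_k$ and $\Lambda=\log n$, then $\hat\tau(\psi)$ is consistent for every $\psi$.
\end{theorem}

For the lower bounds, let $\cP$ be the class defined by (C1)--(C4). Write $X^{(1)}$ and $Y_1^{(1)}$ for first coordinates. Put $m=1$ if $q=0$, and $m=\lceil\log n\rceil$ if $q\ge1$.

\begin{theorem}\label{t3}{(Minimax lower bounds)}
Let $\gamma_0\le1/40$. There is $c>0$ such that (a) and (b) hold for all large $n$, with infima over all estimators.
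\begin{itemize}
\item[(a)] $\displaystyle\inf_T\sup_{\cP}\Pr\{|T-EX^{(1)}|\ge c\eps_n/m^2\}\ge1/3$.

If $q\ge1$, the same bound holds for $EY_1^{(1)}$, even over those members of $\cP$ in which this parameter has a bridge of norm at most $C$.
\item[(b)] $\displaystyle\inf_{\tilde f}\sup_{\cP}\Pr\big[\|\tilde f-f\|\ge c\max\{n^{-s/(2s+d)},\eps_n/m^2\}\big]\ge1/3$.
\item[(c)] If $q\ge1$, then for every sequence of estimators $T_n$ there is one fixed member of $\cP$ under which
$$\limsup_{n\to\infty}\Pr\{|T_n-EX^{(1)}|\ge\eps_n/\log^3n\}\ge1/3.$$
\end{itemize}
\end{theorem}

Theorems \ref{t2} and \ref{t3} give the minimax rates stated in section 1, at any fixed confidence level above $2/3$. Since $\eps_n\le n^{-s/(2s+d)}$ exactly when $q/t\le d/s$, unknown selection costs only a constant factor for $f$ in that range. Outside it the cost is a power of $n$. When $s=t$, the dividing line is whether the outcome has more coordinates than the covariate.

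\begin{remark}\rm
By Proposition \ref{p2}, the information bound for $EX^{(1)}$ is at most $e^L/(4\gamma_0)$ throughout $\cP$. Yet for continuous outcomes Theorem \ref{t3}(c) rules out root-$n$ consistency, however large $s$ and $t$ are. So the identifiability found by Tang {\it et al.} (2021) extends to the general design, while their efficiency theorem does not. Ritov and Bickel (1990) gave the classical examples of finite bounds that cannot be attained. For binary outcomes our lower bound uses risk functions that flatten as $n$ grows, and it does not exclude root-$n$ estimation at a fixed population.
\end{remark}

\begin{remark}\rm
The noise in $\hat A$ has operator norm of order at least $\{\max(D,J)/n\}^{1/2}$. This exceeds $\eps_n$ by a power of $n$ unless $d/s=q/t$, so the usual perturbation bound for the inverse in (\ref{est}) does not apply. The proof instead uses two facts: $\hat A$ and $\hat A'$ are independent, and each subject contributes a matrix of rank one. It does not require $\hat v_k$ to converge to $1/w_k$.
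\end{remark}

\section{Examples}

\subsection{Case-control studies without a logistic model}

Let $q=0$, and let $\pi_k(x)$ be the population risk of $Y_k=1$ at $X=x$. A design with fixed numbers of cases and controls, each of order $n$, can be converted to independent sampling and back by discarding subjects. The conversion fails with exponentially small probability, so our rates apply to that design.

Here $R_k=\mathrm{span}\{1,\pi_k\}$. By Proposition \ref{p1}, $f$ is identifiable and $\gamma>0$ unless all the $\pi_k$ are nonconstant and are affine functions of one another. In the linear logistic model with nonzero slopes, this exception means that all coefficient vectors agree up to sign.

Suppose $\gamma>0$ and $\pi_1$ is nonconstant. Then $E\{\pi_1(X)|Y_1\}$ takes two different values, so some affine function $g$ of $\pi_1$ satisfies $E\{g(X)|Y_1\}=Y_1$. The prevalence therefore has a bridge and is estimated at rate $\eps_n=n^{-2s/(4s+d)}$. The population log odds differ from the sample log odds by the logit of the prevalence minus the logit of the case fraction. Hence the absolute risk $\pi_1(\cdot)$ is estimable in $L^2$ at the rate $n^{-s/(2s+d)}$ of a cohort study (Stone, 1982). Shi, Zheng and Yu (2024) obtain this rate using an unbiased external summary. A second case-control study can replace that summary.

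\subsection{Continuous outcomes with unknown baseline laws}

Let $q=1$ and $\beta_k(x,y)=y\,\theta_k^\top x$ with $\alpha_k$ unrestricted, as in Rathouz and Gao (2009). Suppose the slopes are nonzero and not all parallel. Proposition \ref{p1}(c) gives $\gamma>0$, and uniqueness of Laplace transforms gives completeness. Thus $f$, the conditional laws $p_k$ and the selection functions $w_k$ are all identifiable, although none is identifiable from one study. Since $s$ and $t$ may be taken arbitrarily large, covariate means are estimable at rate $n^{-1/2+\eta}$ for every $\eta>0$.

Separation persists when $\beta_k$ is any smooth function of $(\theta_k^\top x,y)$. The estimator uses neither the slopes nor the index form. Theorem \ref{t3} concerns the whole class $\cP$, and estimators tailored to such submodels may converge faster.

\section*{Supplementary material}

\subsection*{S.1\quad Proofs of the propositions}

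\noindent{\it Proof of Proposition \ref{p1}.}
(a) Suppose $(f',p_k',w_k')$ yields the same laws $Q_k$. Then $f'p_k'=fp_ke_k$ with $e_k=w_k/w_k'$ bounded. Integrating over $y$ gives $f'/f=E\{e_k(Y_k)|X\}$ for every $k$. If $\bigcap_kR_k$ contains only constants, then $f'=f$. Given $f'=f$, completeness yields $e_k=1$, so that $w_k'=w_k$ and $p_k'=p_k$.

Conversely, let $h=E\{e_k(Y_k)|X\}$ for all $k$, with $h$ nonconstant and $e_k$ bounded. After a common affine change, $Eh(X)=1$ and $1/2\le e_k\le3/2$. Then $(fh,\ \alpha_k+\log e_k,\ \beta_k,\ w_k/e_k)$ yields the same $Q_k$, and $fh\ne f$. Such an $h$ also forces $\gamma=0$.

(b) Each $H_k=R_k$ is finite-dimensional. The nonnegative operator $S=\sum_k(I-\Pi_k)$ preserves the finite-dimensional space $\sum_kH_k$ and equals $KI$ on its orthogonal complement. So $\gamma>0$ if and only if its kernel $\bigcap_kH_k$ contains only constants.

(c) We use the inequality of Ne\v cas (see Amrouche, Ciarlet and Mardare, 2015): on the open unit cube, every $g\in L^2$ satisfies $\|g-\int g\|^2\le C_d\sum_i\|\partial_ig\|_{H^{-1}}^2$. Here $H^{-1}$ is the dual of the Sobolev space $H_0^1$.

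Let $u\in V_k^\perp$ be a unit vector. The distributional derivative $\partial_u$ annihilates $R_k$, and hence $H_k$. Therefore
$$\|\partial_ug\|_{H^{-1}}=\|\partial_u(g-\Pi_kg)\|_{H^{-1}}\le\|g-\Pi_kg\|.$$
Let $G$ be the Gram matrix of $\partial_1g,\dots,\partial_dg$ in $H^{-1}$. Summing over an orthonormal basis of $V_k^\perp$ and then over $k$ gives
$$\lambda_{\min}\Big\{\sum_k(I-P_k)\Big\}\tr G\le\sum_k\tr\{G(I-P_k)\}\le d\sum_k\|g-\Pi_kg\|^2.$$
Apply the inequality of Ne\v cas and the equivalence of the norms of $L^2(dx)$ and $L^2(F)$. \qed

\medskip\noindent{\it Proof of Proposition \ref{p2}.}
(a) Perturb $\log f$ along a bounded $a(x)$ with $Ea(X)=0$, and $\log w_k$ along a bounded $e_k(y)$. Perturb $\alpha_k+\beta_k$ along $h_k(x,y)$, and renormalize. All polynomials $h_k$ are allowed. With $\bar h_k=h_k-E(h_k|X)$, the score in study $k$ is $a+\bar h_k+e_k$ minus a constant. The derivative of $\tau$ is $\sum_kE\{\psi_k(a+\bar h_k)\}$. Thus square-integrable functions $\chi_k$ with $Q_k(\chi_k)=0$ form an influence function if and only if
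$$\sum_kE\{w_k\chi_k(a+\bar h_k+e_k)\}=\sum_kE\{\psi_k(a+\bar h_k)\}$$
for all such directions. Varying $h_k$ shows that $b_k=\psi_k-w_k\chi_k$ is a function of $X$ alone. Varying $e_k$ shows that $E(\psi_k-b_k|Y_k)=0$. Varying $a$ shows that $\sum_kb_k$ is constant. Conversely, $\chi_k=(\psi_k-b_k)/w_k$ satisfies the display for every bridge. The information bound is the least value of $\sum_kQ_k(\chi_k^2)$.

(b) A function $h(X)$ is orthogonal to $H_k$ if and only if $E\{h(X)|Y_k\}=0$. If $\gamma>0$, then $S=\sum_k(I-\Pi_k)$ is invertible on the space $L_0^2(F)$ of mean-zero functions. Put $g=\sum_k(g_k-Eg_k)$ and $b_k=g_k-(I-\Pi_k)S^{-1}g$. Then $b$ is a bridge, and
$$\sum_kE(g_k-b_k)^2=E(gS^{-1}g)\le\gamma^{-1}Eg^2.$$
Conversely, if every covariate mean has a bridge, the summation map $\bigoplus_kH_k^\perp\to L^2_0(F)$ is onto. By the open mapping theorem its adjoint $g\mapsto((I-\Pi_k)g)_k$ is bounded below. This says that $\gamma>0$. \qed

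\subsection*{S.2\quad A lemma on random determinants}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\HS$ for the Frobenius inner product and norm of matrices.

\begin{lemma}\label{det}
Let $(Z_i)$ be a Poisson process with finite intensity $\nu$. Let $G(z)$ be square matrices of order $l+1$ and rank at most one, such that $\int\langle B,G\rangle^2d\nu\le\sigma^2\|B\|_\HS^2$ for every matrix $B$. Put $W=\sum_iG(Z_i)-\int G\,d\nu$, and let $W_1$ be its lower right $l\times l$ block. Let $M$ be an invertible $l\times l$ matrix with $\kappa=\sigma^2\|M^{-1}\|^2_\HS\le1/2$. Then
$$\Delta=\frac{\det(M+W_1)}{\det M},\qquad\Delta_0=\frac{\det\{\diag(0,M)+W\}}{\det M}$$
satisfy $E(\Delta-1)^2\le2\kappa$ and $E\Delta_0^2\le4\sigma^2$.
\end{lemma}

\noindent{\it Proof.}
Let $\partial^j\det(N)$ be the $j$-th derivative of the determinant at $N$, viewed as a $j$-linear form. The determinant is affine along directions of rank one. For such directions $G_i$ it follows that
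\begin{equation}\label{affine}
\det\Big(N+\sum_iG_i\Big)=\sum_{j\ge0}\ \sum_{i_1<\dots<i_j}\partial^j\det(N)[G_{i_1},\dots,G_{i_j}].
\end{equation}
With $G_i=G(Z_i)$ this is a finite sum of square-integrable Poisson $U$-statistics. Put $\bar G=\int G\,d\nu$. By the factorial moment formula for Poisson processes, the mean of (\ref{affine}) is
$$\sum_j\frac1{j!}\partial^j\det(N)[\bar G,\dots,\bar G]=\det(N+\bar G).$$
Hence $E\det(N+W)=\det N$ for every fixed $N$.

The Fock space identity (Last and Penrose, 2011, Theorem 1.1) states that a square-integrable function $U$ of the process satisfies
$$\Var U=\sum_{j\ge1}\frac1{j!}\int\big(E\,\mathsf D_{z_1}\cdots\mathsf D_{z_j}U\big)^2d\nu^j,$$
where $\mathsf D_zU$ is the change in $U$ when the point $z$ is added. Take $U=\det(N+W)$. By the unbiasedness just proved and (\ref{affine}), the inner expectation equals $\partial^j\det(N)[G(z_1),\dots,G(z_j)]$.

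The second-moment operator of $G$ under $\nu$ is at most $\sigma^2I$, so its $j$-th tensor power is at most $\sigma^{2j}I$. The $j$-th integral is thus at most $\sigma^{2j}$ times the sum of squared coefficients of $\partial^j\det(N)$. Up to sign, the nonzero coefficients are the minors of $N$ obtained by deleting $j$ rows and $j$ columns, each occurring $(j!)^2$ times.

Let $\cE_i(N)$ be the $i$-th elementary symmetric function of the squared singular values of $N$. By the Cauchy--Binet formula it is the sum of the squared minors of order $i$. Therefore
$$\Var\det(N+W)\le\sum_{j\ge1}j!\,\sigma^{2j}\cE_{l+1-j}(N).$$
The same argument applies to $W_1$, with $l$ in place of $l+1$. Finally,
$$\frac{\cE_{l-j}(M)}{(\det M)^2}=\cE_j(M^{-1})\le\frac{\|M^{-1}\|_\HS^{2j}}{j!},\qquad \cE_{l+1-j}\{\diag(0,M)\}=\cE_{l-(j-1)}(M).$$
Since $E\Delta=1$ and $E\Delta_0=0$, we obtain $E(\Delta-1)^2\le\sum_{j\ge1}\kappa^j\le2\kappa$ and $E\Delta_0^2\le\sigma^2\sum_{j\ge1}j\kappa^{j-1}\le4\sigma^2$. \qed

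\subsection*{S.3\quad Proofs of the upper bounds}

\noindent{\it Proof of Theorem \ref{t1}.}
Extend each study to an infinite independent sample. This changes the estimator only if some $N_k+N_k'>n$, an event of probability at most $Ke^{-n/6}$. The $2K$ subsamples are now independent Poisson processes. By enlarging $C$, we may assume that $\delta/\eps_n$ exceeds any given constant. We may also assume $\psi\ne0$.

Write $\omega=\omega_\psi(\delta)$. Let $A=E\hat A$, and define $\ell\in\cV_n$ by $\langle\ell,v\rangle=\sum_kQ_k(\psi_kv_k)$. Under (C1) and (C2) all densities lie between $1/C$ and $C$. The function $\bar p_k(x,y)=p_k(y|x)e^{-\alpha_k(y)}$ is $s$-H\"older in $x$ and $t$-H\"older in $y$, with norms at most $C$. By Taylor's theorem, $\bar p_k(\cdot,y)$ is uniformly within $C\eps_n$ of a member of $\cS$, and $\bar p_k(x,\cdot)$ is uniformly within $C\eps_n$ of a member of $\cT$.

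\smallskip
{\it Step 1: approximate solutions.}
Let $v_k^*$ be the projection of $1/w_k$ onto $\cT$ in $L^2(e^{\alpha_k}w_k\,dy)$. Then $\|v^*\|\le C$. By orthogonality, uniformly in $x$,
$$\int p_k(y|x)w_kv_k^*\,dy-1=\int\bar p_k(x,y)(v_k^*-1/w_k)e^{\alpha_k}w_k\,dy=O(\eps_n).$$
For $b\in\cB_n$, multiply by $b_kf$, integrate and sum over $k$. This gives $|\langle b,Av^*\rangle-c(b)|\le C\eps_n\|b\|$, that is,
\begin{equation}\label{vstar}
\|Av^*-\one\|\le C\eps_n.
\end{equation}

Next choose $b\in\cB$ with $\|\res(\psi,b)\|+\delta\|b\|\le\omega$, and let $b_k^*$ be the projection of $b_k$ onto $\cS$ in $L^2(F)$. Since $\cS$ contains the constants, $b^*\in\cB_n$ and $c(b^*)=c(b)$. By orthogonality, $\int(b_k-b_k^*)f\,p_k(y|x)\,dx=O(\eps_n\|b\|)$ uniformly in $y$. Also $Q_k\{(\psi_k-b_k)v_k\}=Q_k\{\res_k(\psi,b)v_k\}$ for $v\in\cV_n$. Together with (\ref{ident}), these facts give
\begin{equation}\label{bstar}
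\|\ell-A^\top b^*\|+\delta\|b^*\|+|\tau(\psi)-c(b^*)|\le C\omega.
\end{equation}

\smallskip
{\it Step 2: bias.}
Let $v^\circ$ minimize $\|Av-\one\|^2+\delta^2\|v\|^2$ over $\cV_n$. Let $b^\circ$ minimize $\|A^\top b-\ell\|^2+\delta^2\|b\|^2$ over $\cB_n$. Put $z^\circ=(\one-Av^\circ)/\delta$ and $e^\circ=(A^\top b^\circ-\ell)/\delta$. The normal equations are
\begin{equation}\label{normal}
A^\top z^\circ=\delta v^\circ,\qquad Ae^\circ=-\delta b^\circ.
\end{equation}
Comparing the minimizers with $v^*$ and $b^*$, and using (\ref{vstar}) and (\ref{bstar}), we get
\begin{equation}\label{norms}
\|v^\circ\|+\|z^\circ\|\le C,\qquad\|b^\circ\|+\|e^\circ\|+\|\psi\|_*\le C\omega/\delta.
\end{equation}
Define $\tau^\circ(\psi)=\langle\ell,v^\circ\rangle$. Then $\tau^\circ(\psi)=c(b^*)+\langle\ell-A^\top b^*,v^\circ\rangle-\delta\langle b^*,z^\circ\rangle$, and so
\begin{equation}\label{bias}
|\tau^\circ(\psi)-\tau(\psi)|\le C\omega.
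\end{equation}

\smallskip
{\it Step 3: the estimator as a ratio of determinants.}
For $\zeta=(\zeta_0,e,b)$ and $\xi=(\xi_0,v,z)$ in $\R\times\cV_n\times\cB_n$, define the bilinear form
$$\hat\Phi(\zeta,\xi)=\sum_k\hat Q_k\{(\zeta_0\psi_k-b_k)v_k\}-\sum_k\hat Q_k'(e_kz_k)+\xi_0c(b)+\delta\langle e,v\rangle-\delta\langle b,z\rangle .$$
Its block on $\cV_n\times\cB_n$ is
$$\hat M_0=\begin{pmatrix}\delta I&-\hat A'^\top\\-\hat A&-\delta I\end{pmatrix}.$$
This block is invertible exactly when the matrix in (\ref{est}) is. The equations $\delta v=\hat A'^\top z$ and $\hat Av+\delta z=\one$ then give $v=\hat v$. So the Schur complement of $\hat M_0$ in $\hat\Phi$ is $\hat\tau(\psi)$. The mean $M_0=E\hat M_0$ is symmetric, with
$M_0^2=\diag(\delta^2I+A^\top A,\ \delta^2I+AA^\top)$. Hence $M_0^{-1}$ has operator norm at most $1/\delta$.

Set $\lambda=(J/D)^{1/4}$, and define positive numbers $\rho_1,\rho_2$ by
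$$\rho_1^2=\lambda(\|\psi\|_*^2+\|b^\circ\|^2)+\lambda^{-1}\|e^\circ\|^2,\qquad\rho_2^2=\lambda^{-1}\|v^\circ\|^2+\lambda\|z^\circ\|^2.$$
We change bases. The first basis vector is $(1,e^\circ,b^\circ)/\rho_1$ for $\zeta$ and $(1,v^\circ,z^\circ)/\rho_2$ for $\xi$. On both sides the remaining vectors are $\lambda^{1/2}$ times an orthonormal basis of $\cV_n$ and $\lambda^{-1/2}$ times an orthonormal basis of $\cB_n$. By (\ref{normal}) and the definitions of $z^\circ$ and $e^\circ$, the matrix of $\hat\Phi$ becomes
$$\diag\Big\{\frac{\tau^\circ(\psi)}{\rho_1\rho_2},\,M\Big\}+W,\qquad M=\Gamma^{-1/2}M_0\Gamma^{-1/2},\quad\Gamma=\diag(\lambda^{-1}I,\lambda I),$$
where $EW=0$. The change of bases divides the Schur complement by $\rho_1\rho_2$. In the notation of Lemma \ref{det}, whenever $\Delta\neq0$,
\begin{equation}\label{ratio}
\hat\tau(\psi)-\tau^\circ(\psi)=\rho_1\rho_2\,\Delta_0/\Delta .
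\end{equation}
Note that $\Delta=\det\hat M_0/\det M_0$ does not depend on $\psi$.

\smallskip
{\it Step 4: the hypotheses of Lemma \ref{det}.}
Each subject adds to $\hat\Phi$ a linear form in $\zeta$ times a linear form in $\xi$. So $W$ is a centred Poisson sum of matrices of rank at most one. Denote the two bases by $(\zeta_0^i,e^i,b^i)$ and $(\xi_0^j,v^j,z^j)$. For a matrix $B$,
$$\Var\langle B,W\rangle=\frac4n\sum_kQ_k\Big[\Big\{\sum_{i,j}B_{ij}(\zeta_0^i\psi_k-b_k^i)v_k^j\Big\}^2+\Big\{\sum_{i,j}B_{ij}e_k^iz_k^j\Big\}^2\Big].$$
Bound $Q_k$ by $C\,dx\,dy$. By the choice of $\rho_1$ and $\rho_2$, the maps from coordinates to $b_k$ or $z_k$ in $L^2(dx)$ have norm at most $(2/\lambda)^{1/2}$. The maps to $v_k$ or $e_k$ in $L^2(dy)$ have norm at most $(2\lambda)^{1/2}$. Taking tensor products, $\sum B_{ij}b_k^iv_k^j$ and $\sum B_{ij}e_k^iz_k^j$ have norm at most $2\|B\|_\HS$ in $L^2(dx\,dy)$. The term containing $\psi_k$ has norm at most
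$$\|\psi\|_*\,\rho_1^{-1}(2\lambda)^{1/2}\|B\|_\HS\le\sqrt2\,\|B\|_\HS .$$
We may therefore take $\sigma^2=C/n$. Moreover,
$$\|M^{-1}\|_\HS^2=\tr(\Gamma M_0^{-1}\Gamma M_0^{-1})\le\frac{\|\Gamma\|_\HS^2}{\delta^2}\le\frac{K(\lambda^{-2}J+\lambda^2D)}{\delta^2}=\frac{2K\sqrt{DJ}}{\delta^2}.$$
By (\ref{DJ}), $\kappa\le C\eps_n^2/\delta^2\le1/2$.

\smallskip
{\it Step 5: conclusion.}
Lemma \ref{det} gives
\begin{equation}\label{final}
\Pr(|\Delta|<1/2)\le C\eps_n^2/\delta^2,\qquad E(\rho_1\rho_2\Delta_0)^2\le C\rho_1^2\rho_2^2/n.
\end{equation}
Since $(\lambda+\lambda^{-1})^2\le4\sqrt{DJ}$, (\ref{norms}) and (\ref{DJ}) give $\rho_1^2\rho_2^2/n\le C\omega^2\eps_n^2/\delta^2$. The theorem follows from (\ref{bias}), (\ref{ratio}) and Markov's inequality. \qed

\medskip\noindent{\it Proof of Theorem \ref{t2}.}
Proposition \ref{p2}(b) gives $\omega_g(\delta)\le C\delta\|g\|$, so part (a) follows from Theorem \ref{t1}.

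For part (b), use the notation and reductions of the preceding proof. The projection of $f$ onto the span of the $\varphi_j$ is within $Cr_n$ of $f$. By (\ref{bias}), the linear functional $g\mapsto\tau^\circ(g)-\tau(g)$ has norm at most $C\delta$. Hence
$$\sum_j\{\tau^\circ(\varphi_j)-\tau(\varphi_j)\}^2\le C\delta^2\le C\Lambda^2r_n^2.$$
The maps $g\mapsto b^\circ$ and $g\mapsto e^\circ$ are linear, and by (\ref{norms}) they have norm at most $C$. The second has rank at most $KJ$. Therefore
$$\rho_2^2\sum_{j\le D_0}\rho_1^2(\varphi_j)\le C(\lambda+\lambda^{-1})\{\lambda D_0+\lambda^{-1}\min(D_0,J)\}\le C(D_0+\sqrt{DJ}).$$
The last step uses $\lambda^{-2}J=\sqrt{DJ}$ when $\lambda\le1$, and $\lambda^2D_0\le\lambda^2D=\sqrt{DJ}$ when $\lambda\ge1$. Since $D_0\le Cr_n^{-d/s}\le Cnr_n^2$, the right side is at most $Cnr_n^2$.

On the single event $|\Delta|\ge1/2$, (\ref{ratio}) and (\ref{final}) bound $\sum_j\{\hat\tau(\varphi_j)-\tau^\circ(\varphi_j)\}^2$ by a variable with mean at most $Cr_n^2$. Markov's inequality proves (b).

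Under completeness, $g\mapsto E\{g(X)|Y_k\}$ has dense range, because its adjoint is injective. Choose $g_k$ with $E(\psi_k-g_k|Y_k)$ arbitrarily small, and let $b$ be a bridge for $(g_1,\dots,g_K)$. Then $\res_k(\psi,b)=E(\psi_k-g_k|Y_k)$. Thus $\omega_\psi(\delta)\to0$ as $\delta\to0$, and Theorem \ref{t1} gives consistency. \qed

\subsection*{S.4\quad Proof of the lower bounds}

The next lemma is due to Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020). We include its short proof.

\begin{lemma}\label{perc}
Attach independent uniform signs to the vertices of a finite multigraph, except for a root with sign $+1$. For an edge $e$, let $S_e$ be the product of the signs at its ends. Given the signs, observe independent $O_e\in\{-1,1\}$ with means $\varrho_eS_e$, where $|\varrho_e|<1$ is known. Let $\theta$ be the sign of a given vertex. Then $E[\{E(\theta|O)\}^2]$ is at most the probability that this vertex is connected to the root when each edge is open independently with probability $\varrho_e^2$.
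\end{lemma}

\noindent{\it Proof.}
Replace the $O_e$, one at a time, by observations that reveal $S_e$ with probability $\varrho_e^2$ and reveal nothing otherwise. Condition on the current observations at all other edges. As $O_e$ takes two values, it increases the mean square of the posterior mean of $\theta$ by
$$\frac{\Cov(\theta,O_e)^2}{\Var O_e}=\frac{\varrho_e^2\Cov(\theta,S_e)^2}{1-\varrho_e^2(ES_e)^2}.$$
Its replacement increases it by $\varrho_e^2\Cov(\theta,S_e)^2/\{1-(ES_e)^2\}$, which is at least as large. Both increments are zero if $S_e$ is degenerate. After all replacements, suppose the revealed edges do not join the vertex to the root. Flipping every sign in its cluster leaves the observations unchanged, so the posterior mean is zero. \qed

\medskip\noindent{\it Proof of Theorem \ref{t3}.}
We construct populations whose means depend on one sign $\theta$. The data link $\theta$ to known quantities only through a chain of random sign patterns.

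\smallskip
{\it Step 1: building blocks.}
Fix smooth functions $\phi_0,\phi_*$ with disjoint supports in $\{x\in\cX:x^{(1)}<1/2\}$. Let both have integral zero and norm one, with $\int x^{(1)}\phi_0\ne0$ and $\int x^{(1)}\phi_*=0$. Fix smooth functions $\phi$ and $\chi$ of norm one, supported inside the unit cubes of $\R^d$ and $\R^q$ and orthogonal to all affine functions. Take $\chi$ odd under reflection through the centre of its cube.

In this proof $D$ and $J$ are multiples of $m$ satisfying (\ref{DJ}). Place $D$ disjoint congruent cubes of volume $\asymp1/D$ in $\{x\in\cX:x^{(1)}>1/2\}$, and $J$ disjoint congruent cubes of volume $\asymp1/J$ in $\cY$. Call them $X$-cells and $Y$-cells. Each cell carries a sign and a rescaled copy of $\phi$ or $\chi$, with squared norm $1/D$ or $1/J$. These copies are uniformly bounded.

Divide the cells of each kind into $m$ equal groups. Let $\tilde g_j(x)$ and $\eta_j(y)$ be the signed sums of the copies in group $j$, so that $\|\tilde g_j\|^2=\|\eta_j\|^2=1/m$. Put
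$$g_0=\phi_0/m,\qquad g_j=\tilde g_j\quad(0<j<m),\qquad g_m=\tilde g_m/\sqrt m.$$
If $q\ge1$, put $\iota=1$ and $\eta_*(y)=\sqrt{12}\,(y^{(1)}-1/2)$. If $q=0$, put $\iota=0$, $m=J=1$ and $\eta_1(y)=\chi(y)=2y-1$. In that case the only $Y$-cell is $\cY$, its sign is $+1$, reflection means $y\mapsto1-y$, and terms multiplied by $\iota$ are omitted.

\smallskip
{\it Step 2: the populations.}
Let $a>0$ be a small constant, $\sigma=a\eps_n$, $\theta\in\{-1,1\}$ and
$$h=g_0-2\theta g_m+\iota\phi_*/m .$$
Let $Q_k$ have density $\varpi_k$, where
\begin{align*}
\varpi_1(x,y)&=1+\sigma\sum_{j=1}^m\{g_{j-1}(x)-g_j(x)\}\eta_j(y)+\frac{\sigma a}m\,g_0(x)+\iota a\,\phi_*(x)\eta_*(y),\\
\varpi_k(x,y)&=1+\sigma h(x)\chi(y),\qquad k\ge2 .
\end{align*}
With $u=a/\{m(1-2\theta)\}$, define the outcome densities
$$\mu_1=1+2\theta mu\sum_{j=1}^m\eta_j+\iota\frac{\sigma u}{am}\,\eta_*,\qquad\mu_k=1+u\chi\quad(k\ge2).$$
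Let $(X,Y_k)$ have population density $\varpi_k\mu_k$. Since $\int\varpi_k\,dx=1$ for all $y$, the density of $Y_k$ is $\mu_k$. For $k\ge2$ the density of $X$ is $f=1+\sigma uh$. For $k=1$ the sum over $j$ telescopes, and
$$\int\varpi_1\mu_1\,dy=1+\sigma\Big\{2\theta u(g_0-g_m)+\frac am\,g_0+\iota\frac um\,\phi_*\Big\}=1+\sigma uh .$$
So all the studies share $f$.

Take $\alpha_k=\log\mu_k$, $\beta_k=\log\varpi_k$ and $w_k=1/\mu_k$. We have $|\mu_k-1|\le Ca$. Also $\sigma D^{s/d}\le Ca$ and, for $q\ge1$, $\sigma J^{t/q}\le Ca$. Hence the H\"older norms of $\varpi_k-1$ and $f-1$ are at most $Ca$. For small $a$, conditions (C1), (C2) and (C4) hold, and $\max f/\min f\le10/9$.

The two values of $u$ differ by $4a/(3m)$, and
\begin{equation}\label{means}
EX^{(1)}=\frac12+\frac{\sigma u}m\int x^{(1)}\phi_0,\qquad EY_1^{(1)}=\frac12+\frac{\sigma u}{\sqrt{12}\,am}\quad(q\ge1).
\end{equation}
Both means depend on the signs only through $\theta$, and each changes by at least $c\eps_n/m^2$ when $\theta$ is flipped.

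\smallskip
{\it Step 3: separation.}
Let $U_1$ be the span of $\iota\phi_*$ and the $g_{j-1}-g_j$, and let $U_2$ be the span of $h$. If $Ee(Y_k)=0$, then $fE\{e(Y_k)|X\}=\int e\,\varpi_k\mu_k\,dy$ lies in $U_k$. Thus $H_k\subset\R+U_k/f$ for $k=1,2$, and $U_k/f\subset L_0^2(F)$.

The function $g^\dagger=\sum_{j=0}^mg_j/\|g_j\|^2$ is orthogonal to $U_1$ in $L^2(dx)$. It satisfies
$$|\langle g^\dagger,h\rangle|=|1-2\theta|\ge1,\qquad\|g^\dagger\|^2\le3m^2,\qquad\|h\|^2\le6/m^2.$$
So the angle between $U_1$ and $U_2$ has squared sine at least $1/18$ in $L^2(dx)$. The angle $\vartheta$ between $U_1/f$ and $U_2/f$ in $L^2(F)$ then has $\sin^2\vartheta\ge1/20$. The sum of the projections onto two subspaces at angle $\vartheta$ has norm at most $1+\cos\vartheta$. Therefore $\gamma\ge1-\cos\vartheta\ge1/40$, and (C3) holds.

If $q\ge1$, then $E\{\phi_*(X)/a\,|\,Y_1\}=\eta_*(Y_1)$. By Proposition \ref{p2}(b), $EY_1^{(1)}$ has a bridge of norm at most $C$.

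\smallskip
{\it Step 4: the data do not reveal $\theta$.}
Give $\theta$ and the cell signs independent uniform priors, apart from the fixed sign when $q=0$. Form a layered graph in the order
$$\text{root},\ \ Y\text{-group }1,\ \ X\text{-group }1,\ \ \dots,\ \ Y\text{-group }m,\ \ X\text{-group }m,\ \ \theta .$$
The root stands for the support of $\phi_0$. When $q=0$, merge the $Y$-cell with the root.

The signs affect the sampling densities in only two kinds of region. In study 1, $y$ must lie in a $Y$-cell and $x$ in a vertex of an adjacent layer. There we pair $(x,y)$ with the point obtained by reflecting $y$ in its cell. In a study $k\ge2$, $x$ must lie in a cell of group $m$. There we pair $(x,y)$ with the point obtained by reflecting $y$ in $\cY$.

Since $\chi$ is odd, the law of the unordered pair does not involve the signs. Given the pair, which member was observed is a $\pm1$ variable with mean $\varrho S$. Here $|\varrho|\le C\sigma$ is known, and $S$ is the product of the signs of two vertices in adjacent layers. Lemma \ref{perc} therefore applies conditionally on the pairs and on the observations outside these regions, with one edge for each paired observation.

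Give mass $1/D$ to each $X$-cell, $1/J$ to each $Y$-cell, and $1$ to the root and to $\theta$. The expected number of open edges between two adjacent vertices is at most $Cn\sigma^2$ times the product of their masses, where $C$ does not depend on $a$. The edges of a self-avoiding path come from distinct, independent observations. So the probability that the path is open is at most the product of these expectations.

If $q\ge1$, a self-avoiding path from the root to $\theta$ visits $l$ cells of each kind, for some $l\ge m$. There are at most $(DJ)^l$ such paths. The probability of a connection is thus at most
$$\sum_{l\ge m}(DJ)^l\,\frac{(Cn\sigma^2)^{2l+1}}{(DJ)^{2l}}\le Cn\sum_{l\ge m}(Ca^4)^l ,$$
by (\ref{DJ}). Choose $a$ so that $Ca^4\le e^{-2}$. As $m\ge\log n$, the bound is $O(1/n)$. If $q=0$, every such path has two edges, and the bound is $D(Cn\sigma^2/D)^2\le Ca^4$.

In both cases $E[\{E(\theta|\text{data})\}^2]\le1/9$ for small $a$ and large $n$. Every test of $\theta$ then errs with probability at least $1/3$ under the prior. With (\ref{means}), this proves (a).

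\smallskip
{\it Step 5: proof of (b).}
Since $|\int x^{(1)}(\tilde f-f)|\le\|\tilde f-f\|$, part (a) gives the term $\eps_n/m^2$. For the other term take $\alpha_k=\beta_k=0$ and $w_k=1$. Then $\gamma=K$, and the data amount to $Kn$ draws from $f$. The classical $L^2$ lower bound $cn^{-s/(2s+d)}$ for $s$-H\"older perturbations of the uniform density applies (see Tsybakov, 2009, Chapter 2).

\smallskip
{\it Step 6: proof of (c).}
Choose disjoint cubes $\cX_i\subset\cX$ and disjoint cubes $\cY_i\subset\cY$, for $i\ge1$. Take the construction for sample size $n_i$, with $\iota=0$, with $\sigma=a_i\eps_{n_i}$ for some $0<a_i\le a$, and with its own independent signs, including $\theta_i$. Transport its functions to $\cX_i$ and $\cY_i$ by affine changes of variable, and extend them by zero. Multiply the term $\sigma ag_0/m$ by the volume $|\cY_i|$. Define $\varpi_k-1$ and $\mu_k-1$ as the sums over $i$ of these perturbations.

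The cross terms in $\int\varpi_k\mu_k\,dy$ vanish. So all studies share the density $f=1+\sum_i|\cY_i|\sigma_iu_ih_i$. Choose $a_i$, depending on the cubes but not on $n_i$, so that the $i$-th perturbations of $\varpi_k$ and $f$ have H\"older norms at most $a2^{-i}$. We still have $|\mu_k-1|\le Ca$, because the supports are disjoint.

The spaces $U_1$ and $U_2$ become closed orthogonal sums over $i$ of spaces supported in $\cX_i$. Each pair of summands obeys the angle bound of Step 3, and hence so do the sums. Every choice of signs therefore gives a member of $\cP$.

Condition on all signs outside the $i$-th copy. Step 4 applies to $\theta_i$ at sample size $n_i$, with reflections inside $\cY_i$, and its bounds can only decrease. Flipping $\theta_i$ changes $EX^{(1)}$ by at least $c_i\eps_{n_i}/\log^2n_i$, where $c_i>0$ does not depend on $n_i$. Choose $n_i\uparrow\infty$, large enough for Step 4 and such that $c_i\log n_i\ge2$. Then, for every $i$, the prior mean of
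$$\Pr\{|T_{n_i}-EX^{(1)}|\ge\eps_{n_i}/\log^3n_i\}$$
is at least $1/3$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/3$ for some fixed choice of all the signs. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. {\it Ann. Appl. Probab.} {\bf 30}.
\item Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. {\it Ann. Statist.} {\bf 50}.
\item Amrouche, C., Ciarlet, P. G. and Mardare, C. (2015). On a lemma of Jacques-Louis Lions and its relation to other fundamental results. {\it J. Math. Pures Appl.} {\bf 104}.
\item Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. {\it J. Bus. Econom. Statist.} {\bf 13}.
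\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\item Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. {\it Ann. Statist.} {\bf 49}.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). {\it Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. {\it Probab. Theory Related Fields} {\bf 182}.
\item Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. {\it Biometrics} {\bf 63}.
\item Chen, K. (2001). Parametric models for response-biased sampling. {\it J. R. Stat. Soc. B} {\bf 63}.
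\item Chen, K., Lin, Y., Yao, Y. and Zhou, C. (2017). Regression analysis with response-selective sampling. {\it Statist. Sinica} {\bf 27}.
\item Derezi\'nski, M., Liang, F. and Mahoney, M. W. (2020). Exact expressions for double descent and implicit regularization via surrogate random design. {\it Adv. Neural Inf. Process. Syst.} {\bf 33}.
\item d'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. {\it J. Econometrics} {\bf 154}.
\item Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. {\it Biometrika} {\bf 86}.
\item Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. {\it Ann. Statist.} {\bf 16}.
\item Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
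\item Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. {\it Probab. Theory Related Fields} {\bf 150}.
\item Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. {\it J. R. Stat. Soc. B} {\bf 85}.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. {\it Math. Stat. Learn.} {\bf 2}.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} {\bf 66}.
\item Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.
\item Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. {\it Biostatistics} {\bf 10}.
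\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. {\it Ann. Statist.} {\bf 18}.
\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. {\it J. Econometrics} {\bf 170}.
\item Shi, H., Liu, X., Zheng, M. and Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv:2405.20655.
\item Shi, H., Zheng, M. and Yu, W. (2024). Deep non-parametric logistic model with case-control data and external summary information. arXiv:2409.01829.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist.} {\bf 10}.
\item Tang, W., Lin, Y., Dai, L. and Chen, K. (2021). Combining case-control studies for identifiability and efficiency improvement in logistic regression. arXiv:2106.00939.
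\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item Vardi, Y. (1985). Empirical distributions in selection bias models. {\it Ann. Statist.} {\bf 13}.
\item Wang, T., Tang, W., Lin, Y. and Su, W. (2023). Semi-supervised inference for nonparametric logistic regression. {\it Stat. Med.} {\bf 42}.
\end{list}}

\end{document}
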